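\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\spn}{sp}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\proj}{\boldsymbol{\Pi}_\perp}
\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\calM}{\mathcal M}
\allowdisplaybreaks

\title{A Classification of Discount-Free Convergence\\
for Deflated Optimistic Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-one deflation lets Q-value iteration (Q-VI) converge at a rate bounded by
a projected joint spectral radius (JSR), which can lie below the discount
factor $\gamma$. This paper determines which optimistic policy iteration
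schemes keep the benefit of deflation. Such a scheme averages the results of
evaluating the greedy policy for $1,2,\ldots$ steps. First, for every
$\gamma\in[0.98,1)$ and every $n$, we construct a Markov decision process (MDP)
with $O(n)$ states and actions and projected JSR at most $0.9993\gamma$. During
the first $n$ iterations, policy iteration and modified policy iteration of any
depth at least two converge on it no faster than $(1-25(1-\gamma))^k$. Next, we
consider all finite discounted MDPs on which value iteration always halves the
span of its error in $K$ steps. We prove that a scheme with a fixed depth
distribution has, for every $K$, a span-error iteration bound independent of
the discount and the size of the MDP if and only if that distribution has
finite mean and its support is an initial segment of the positive integers.
Finally, this bound can be polynomial in $K$ only for Q-VI itself. For
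$\lambda$-policy iteration with fixed $\lambda\in(0,1)$, the best bound lies
between $e^{\Omega(K)}$ and $e^{O(K\log K)}$.
\end{abstract}

\section{Introduction}

Q-value iteration (Q-VI) and policy iteration (PI) are the two classical
methods for solving a finite discounted Markov decision process
(MDP)~\cite{puterman}. Between them lie modified policy iteration
(MPI)~\cite{putermanshin} and $\lambda$-policy iteration
($\lambda$-PI)~\cite{ioffe}, which evaluate each greedy policy only partially.
The classical theory guarantees the same rate for all of them, namely the
discount factor $\gamma$~\cite{thiery,scherrer13,scherrer15}.

For Q-VI, this rate can be improved. Lee~\cite{lee26} showed that a rank-one
correction along the all-ones vector $\one$ replaces $\gamma$ by a projected
joint spectral radius (JSR) $\bar\rho\le\gamma$. When the dynamics mix well,
$\bar\rho$ stays away from one as $\gamma\to1$, and the rate is
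\emph{discount-free}. It is natural to expect the same of the other methods.
They spend more effort per iteration, and each additional evaluation step mixes
the error further.

In this paper, we test this expectation on the whole family of deflated
optimistic policy iteration (OPI) schemes,
\begin{equation}\label{eq:opiQ}
Q_{k+1}=\sum_{1\le j\le\infty}p_j\,F_{\pi_k}^j(Q_k)
+\frac{\hat p(\gamma)}{1-\gamma}\,d^\top\bigl(F(Q_k)-Q_k\bigr)\one .
\end{equation}
Here $F$ is the Bellman optimality operator, $\pi_k$ is greedy for $Q_k$,
$F_{\pi_k}$ is its evaluation operator, and $d$ is a state-action distribution.
The probability distribution $p$ is the \emph{depth law}, and
$\hat p(\gamma):=\sum_{j<\infty}p_j\gamma^j$. The case $p_1=1$ is the deflated
Q-VI of~\cite{lee26}.

The main contribution is a classification of the depth laws for which the
expectation is correct. It consists of the following results.
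\begin{enumerate}[(1)]
\item The projected JSR gives no dimension-free speedup for MPI or PI. For
every $\gamma\in[0.98,1)$ and every small $\epsilon$, there is an MDP with
$\bar\rho\le0.9993\gamma$ on which Q-VI reaches policy loss
$\epsilon/(1-\gamma)$ in $O(\log(1/\epsilon))$ iterations, while every scheme
with $p_1=0$ needs $\Omega(\log(1/\epsilon)/(1-\gamma))$ iterations
(Theorem~\ref{thm:jsr}).

\item Consider the MDPs on which value iteration always halves the span of its
error in $K$ steps. A fixed depth law has a discount-free and dimension-free
span rate on this class, for every $K$, if and only if it has finite mean and
no gap in its support
(Theorems~\ref{thm:upper},~\ref{thm:gap}, and~\ref{thm:class}). In particular,
$\lambda$-PI has such a rate, and MPI of depth $m\ge2$ does not.

\item On the same class, every fixed depth law other than that of Q-VI needs a
number of iterations at least exponential in $K$ in the worst case over the MDP
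and the discount (Theorem~\ref{thm:exp}). For $\lambda$-PI, the upper bound
matches this up to a factor $O(\log K)$ in the exponent.
\end{enumerate}

\section{Related Work}

Rank-one corrections of value iteration appear
in~\cite{bertsekas95,kolarijani}, and spectral deflation is developed
in~\cite{ddvi}. The effect of mixing on relative values was studied
in~\cite{morton,fst} and more recently in~\cite{mustafin}. The projected JSR was
introduced in~\cite{leebeyond} and applied to deflated Q-VI in~\cite{lee26},
which is the starting point of this paper.

OPI with a general depth law is due to Thiery and Scherrer~\cite{thiery}. Its
analysis, and those of $\lambda$-PI and MPI~\cite{scherrer13,scherrer15}, give
the rate $\gamma$ for every depth. We use the one-sided residual recursion from
these works. The closest earlier work on discount-free behavior is by van der
Wal~\cite{vanderwal}. He used the monotonicity of the smallest residual to prove
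convergence of undiscounted MPI under a strong aperiodicity assumption and
conditions on the chain structure. He also noted that the method can cycle
without that assumption. Bounds for average-reward PI in terms of the smallest
stationary probability, which depends on the dimension, are given
in~\cite{murthy}.

The known lower bounds for PI~\cite{fearnley,hollanders,zhong} count the
policies visited before exact termination. Here the policies remain far from
optimal on MDPs where value iteration is provably fast. Our constructions
prescribe a trajectory and then solve for the rewards, in the spirit of
interpolation arguments in convex optimization~\cite{taylor}. To the best of our
knowledge, both the classification and a discount-free, dimension-free rate for
$\lambda$-PI under a hypothesis on value iteration alone are new.

\section{Preliminaries}

\subsection{Notation}
Inequalities between vectors are componentwise, and a scalar $a$ in a vector
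expression stands for $a\one$. We write $x\equiv y$ if
$x-y\in\operatorname{span}(\one)$, and $\spn(x):=\max x-\min x$. The indicator
of a set $X$ is $\one_X$, and $U(X)$ is the uniform distribution on $X$. The
\emph{overlap} of two distributions is $\sum_s\min\{\mu(s),\nu(s)\}$, which is
one minus their total variation distance. The Dobrushin coefficient $\tau(W)$ of
a stochastic matrix is the largest total variation distance between two of its
rows. It satisfies $\spn(Wx)\le\tau(W)\spn(x)$.

\subsection{Finite discounted Markov decision process}
An MDP has finite state and action sets $\calS$ and $\calA$, a transition matrix
$P\in\R^{|\calS||\calA|\times|\calS|}$, rewards $R\in\R^{|\calS||\calA|}$, and a
discount $\gamma\in(0,1)$. For a deterministic policy $\pi$, let
$(\Pi^\pi Q)(s):=Q(s,\pi(s))$ and $P_\pi:=\Pi^\pi P$. Define
\[
F_\pi(Q):=R+\gamma P\Pi^\pi Q,\qquad
T_\pi V:=\Pi^\pi R+\gamma P_\pi V,
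\]
and let $F:=\max_\pi F_\pi$ and $T:=\max_\pi T_\pi$. The fixed points of these
four maps are $Q^\pi$, $V^\pi$, $Q^\star$, and $V^\star$. We set
$F_\pi^\infty(Q):=Q^\pi$ and $T_\pi^\infty V:=V^\pi$. A policy is greedy for $Q$
if it maximizes $Q(s,\cdot)$ at every state, and greedy for $V$ if
$T_\pi V=TV$.

\subsection{Projected rates of value iteration}
Let $A_\pi:=\gamma P\Pi^\pi$, and let $\proj$ be the orthogonal projection onto
$\operatorname{span}(\one)^\perp$. The projected JSR of~\cite{leebeyond,lee26} is
\[
\bar\rho:=\lim_{k\to\infty}\max_{\pi_1,\ldots,\pi_k}
\bigl\|(\proj A_{\pi_k}\proj)\cdots(\proj A_{\pi_1}\proj)\bigr\|^{1/k}.
\]
It bounds the exponential rate of $\spn(T^kV-V^\star)$. The following class
records the speed of value iteration directly.

\begin{definition}[Halving class]
For an integer $K\ge1$, $\calM(K)$ is the class of finite discounted MDPs such
that $\spn(T^KV-V^\star)\le\frac12\spn(V-V^\star)$ for every $V$.
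\end{definition}

No restriction is placed on the size of the MDP or on the chain structure of its
policies. All proofs are given in the appendix.

\section{Deflated optimistic policy iteration}

A depth law is a probability distribution $p$ on $\{1,2,\ldots\}\cup\{\infty\}$.
Its tails and its mean are
\[
c_i:=\sum_{i<j\le\infty}p_j\quad(i\ge0),\qquad
\bar m:=\sum_{i\ge0}c_i\in[1,\infty].
\]
We say that $p$ has a \emph{gap} at an integer $i\ge1$ if $p_i=0<c_i$. Thus a law
with finite mean has no gap exactly when its support is $\{1,\ldots,M\}$ or
$\{1,2,\ldots\}$.

\begin{example}
MPI of depth $m$ has $p_m=1$, and PI has $p_\infty=1$. For $m\ge2$, both have a
gap at $1$. For $\lambda\in(0,1)$, $\lambda$-PI has
$p_j=(1-\lambda)\lambda^{j-1}$, which has no gap and mean $1/(1-\lambda)$.
\end{example}

It is convenient to work with the state-value recursion
\begin{equation}\label{eq:opiV}
V_{k+1}=\sum_{1\le j\le\infty}p_jT_{\pi_k}^jV_k
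=V_k+\sum_{i\ge0}c_i(\gamma P_{\pi_k})^i(TV_k-V_k),
\qquad \pi_k\text{ greedy for }V_k .
\end{equation}
The second form follows from
$T_\pi^{i+1}V-T_\pi^iV=(\gamma P_\pi)^i(T_\pi V-V)$. The next lemma extends the
scalar-shift equivalence of~\cite{lee26} to OPI.

\begin{lemma}[Reduction to the span error]\label{lem:reduce}
If $Q_0\equiv R+\gamma PV_0$, then \eqref{eq:opiQ} and \eqref{eq:opiV} generate
the same policies under the same tie-breaking, and $Q_k\equiv R+\gamma PV_k$.
Moreover,
\[
(1-\gamma)\max\bigl\{\|Q_{k+1}-Q^\star\|_\infty,\
\|V^\star-V^{\pi_k}\|_\infty\bigr\}
\le\spn(Q_k-Q^\star)\le\gamma\spn(V_k-V^\star).
\]
For an arbitrary $Q_0$, the same holds from $k=1$ on, with a suitable $V_1$.
\end{lemma}

The span error therefore controls both the deflated iterate and the greedy
policy. We measure a scheme by the time it needs to reduce this error.

\begin{definition}[Worst-case iteration count]
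Let $n_p(K,\gamma)$ be the least $n$ such that
\[
\spn(V_k-V^\star)\le\tfrac14\spn(V_0-V^\star)\qquad\text{for all }k\ge n
\]
holds for every run of \eqref{eq:opiV} on every MDP in $\calM(K)$ with discount
$\gamma$. It is $\infty$ if there is no such $n$. Let
$n_p(K):=\sup_{\gamma\in(0,1)}n_p(K,\gamma)$.
\end{definition}

\section{Failure of the projected JSR bound beyond depth one}

Our first result shows that one additional evaluation step can undo the
acceleration proved in~\cite{lee26}.

\begin{theorem}[Slow MPI and PI under a small projected JSR]\label{thm:jsr}
Let $\gamma\in[0.98,1)$, $r:=1-25(1-\gamma)$, and $n\ge1$. There are an MDP with
$O(n)$ states, $n+2$ actions, and rewards in $[-2,0]$, and a vector $V_0$ with
$\spn(V_0-V^\star)=2$, with the following properties.
\begin{enumerate}[(i)]
\item $\tau(P_\pi P_{\pi'})\le1-3/2048$ for all $\pi,\pi'$, and
$\bar\rho\le0.9993\gamma$.
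\item $\spn(TV-V^\star)\le0.99\gamma\spn(V-V^\star)$ for every $V$.
\item Run \eqref{eq:opiV} from $V_0$ with any depth laws that satisfy $p_1=0$,
possibly a different one at each iteration. Then, for $0\le k\le n$, the greedy
policy $\pi_k$ is unique, and
\[
\spn(V_k-V^\star)=2r^k,\qquad
V^\star-V^{\pi_k}\ge\frac{r^k}{3(1-\gamma)} .
\]
\end{enumerate}
\end{theorem}

On this MDP, Q-VI reaches policy loss $\epsilon/(1-\gamma)$ within
$\lceil100\ln(2/\epsilon)\rceil$ iterations. If $n$ is chosen large enough, MPI
and PI need at least $\ln(1/(3\epsilon))/(35(1-\gamma))$ iterations. Their
classical rate $\gamma$ is thus sharp up to a constant in the exponent, even
with $\bar\rho/\gamma$ bounded away from one. No correction along $\one$, no
tie-breaking rule, and no adaptive choice of depths at least two can help.

\section{Discount-free convergence without gaps}

Theorem~\ref{thm:jsr} requires $p_1=0$. The situation changes when every depth
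up to the largest one has positive weight.

\begin{theorem}[Discount-free and dimension-free rate]\label{thm:upper}
Suppose that $p$ has finite mean and no gap. Given $K$, let
$N:=K\lceil\log_2(8\bar mK)\rceil$. Choose an integer $I\ge1$ with
$\sum_{i>I}c_i\le1/(24\bar mKN)$, and define
\[
\eta:=\min\{p_i/c_{i-1}:1\le i\le I,\ c_{i-1}>0\}>0 .
\]
Then every run of \eqref{eq:opiV} on an MDP in $\calM(K)$ satisfies
\[
\spn(V_k-V^\star)\le
5\bar mK\Bigl(1-\tfrac14\eta\,p_1^N\Bigr)^{\lfloor k/N\rfloor}
\spn(V_0-V^\star),\qquad k\ge0 .
\]
For $\lambda$-PI, $\eta=p_1=1-\lambda$.
\end{theorem}

The proof compares OPI with value iteration started from the same vector. After
a scalar shift, OPI is ahead at every state. If $p$ has no gap, a state cannot
be far ahead unless its Bellman residual has improved. If a state is not far
ahead, then its residual has improved because that of value iteration has.

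\section{Lower bounds from prescribed trajectories}

The remaining lower bounds share one construction. We first describe an
undiscounted trajectory that makes no progress, and then realize a long part of
it in a discounted MDP.

\begin{definition}[Template]
Fix a depth law, an integer $D\ge1$, $\delta\in(0,1]$, and $\varepsilon\ge0$. A
\emph{$(D,\delta,\varepsilon)$-template of length $n$} consists of a finite set
$\calS$ with a state $o$, vectors $f_0,\ldots,f_{n+1}$, stochastic matrices
$P_0,\ldots,P_n$, and cost vectors $\ell_0,\ldots,\ell_n\ge\delta$. With
$t_k:=P_kf_k-\ell_k$, they must satisfy, for all indices in range:
\begin{enumerate}[(T1)]
\item $f_k(o)=0$ and $1\le\spn(f_k)\le3$;
\item $P_k^D$ has identical rows, and
$f_{k+1}\equiv f_k+\sum_{i=0}^{D-1}c_iP_k^i(t_k-f_k)$;
\item $t_k\ge\delta$, $\ P_jf_k\le0$ for $j>k$, and
$P_jf_k-\ell_j\le t_k+\varepsilon$ for $j<k$.
\end{enumerate}
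\end{definition}

The pair $(P_k,\ell_k)$ is the action intended for iteration $k$. By (T3), later
actions are clearly worse at that iteration, and earlier ones are better by at
most $\varepsilon$. A slowly increasing reward bonus removes this defect.

\begin{lemma}[Realization of templates]\label{lem:lift}
If $(D,\delta,\varepsilon)$-templates of every length exist, then for all
$\gamma\in(0,1)$ and $K\ge5/\delta$,
\[
n_p(K,\gamma)\ge\frac{\delta}{2\varepsilon+36(D2^D+1)(1-\gamma)} .
\]
\end{lemma}

The first application shows that both hypotheses of Theorem~\ref{thm:upper} are
necessary.

\begin{theorem}[Gaps and infinite mean]\label{thm:gap}
If $p$ has a gap at $L$, there is a constant $a_p>0$ such that
$n_p(K,\gamma)\ge a_p/(1-\gamma)$ for all $\gamma\in(0,1)$ and $K\ge80/c_L$. If
$\bar m=\infty$, then $n_p(160)=\infty$.
\end{theorem}

The second shows that the exponential dependence on $K$ in
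Theorem~\ref{thm:upper} cannot be avoided.

\begin{theorem}[Exponential lower bound]\label{thm:exp}
For every depth law, every $\gamma\in(0,1)$, and every $K\ge40$,
\[
n_p(K,\gamma)\ge
\frac{1}{65K\bigl(p_1^{\lfloor K/40\rfloor}+1-\gamma\bigr)} .
\]
\end{theorem}

\section{Classification of depth laws}

Combining the preceding bounds gives the classification.

\begin{theorem}[Classification]\label{thm:class}
Let $p$ be a depth law.
\begin{enumerate}[(i)]
\item $n_p(K)<\infty$ for every $K$ if and only if $p$ has finite mean and no
gap.
\item If $p_1=1$, then $n_p(K)\le2K$. Otherwise, $n_p(K)\ge e^{\Omega(K)}$ as
$K\to\infty$.
\item If $\inf\{p_i/c_{i-1}:i\ge1,\ c_{i-1}>0\}>0$, then
$n_p(K)\le e^{O(K\log K)}$ as $K\to\infty$. This covers $\lambda$-PI and every
law with support $\{1,\ldots,M\}$.
\end{enumerate}
The implied constants depend only on $p$.
\end{theorem}

Two points about the scope should be noted. The lower bounds use MDPs whose size
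grows with the number of slow iterations, so they concern dimension-free
complexity rather than the asymptotic rate on one fixed MDP. Also, only
Theorem~\ref{thm:jsr} asserts $\bar\rho<\gamma$. In Theorems~\ref{thm:gap}
and~\ref{thm:exp}, fast convergence of value iteration is proved directly.

\section{Conclusion}

This paper classified the OPI schemes that inherit a discount-free and
dimension-free rate from value iteration. They are exactly those whose depth law
has finite mean and no gap. This separates $\lambda$-PI from MPI and PI, although
the classical theory assigns the same rate to all three. For MPI and PI, the
failure occurs even when the projected JSR is at most a fixed fraction of
$\gamma$. Among all fixed depth laws, only that of Q-VI has a worst-case
iteration count polynomial in the halving time. The factor $\log K$ between the
two exponents in Theorem~\ref{thm:class} remains open.

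\appendix

\section{Proof of the reduction to the span error}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
We have $F_\pi^j(R+\gamma PV)=R+\gamma PT_\pi^jV$. All the operators preserve the
relation $\equiv$, and a scalar shift does not change the greedy actions. The
first claim follows by induction. The last claim follows from
$F_\pi^j(Q_0)=R+\gamma PT_\pi^{j-1}\Pi^\pi Q_0$. Since
$Q_k-Q^\star\equiv\gamma P(V_k-V^\star)$, the right-hand inequality holds.

Replacing $Q_k$ by $Q_k+a$ adds $\hat p(\gamma)a$ to the first term of
\eqref{eq:opiQ} and subtracts it from the second. We may therefore assume that
$\|Q_k-Q^\star\|_\infty=\omega/2$, where $\omega:=\spn(Q_k-Q^\star)$. Then
$b:=F(Q_k)-Q_k$ satisfies $\|b\|_\infty\le(1+\gamma)\omega/2$. Also,
\[
Q_{k+1}-Q_k=\sum_{i\ge0}c_iA_{\pi_k}^ib
+\frac{\hat p(\gamma)}{1-\gamma}(d^\top b)\one,
\qquad
\sum_{i\ge0}c_i\gamma^i=\frac{1-\hat p(\gamma)}{1-\gamma}.
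\]
Hence
$\|Q_{k+1}-Q^\star\|_\infty\le\omega/2+\|b\|_\infty/(1-\gamma)\le\omega/(1-\gamma)$.
Finally, greediness gives $0\le V^\star-\Pi^{\pi_k}Q^\star\le\omega$, and
$V^\star-V^{\pi_k}=(I-\gamma P_{\pi_k})^{-1}(V^\star-\Pi^{\pi_k}Q^\star)$.
\end{proof}

\section{Proof of the lower bound under a small projected JSR}

\begin{proof}[Proof of Theorem~\ref{thm:jsr}]
\textbf{States and transitions.}
Let $q$ be the least dimension for which $\mathbb F_{16}^q$ contains $n+3$
distinct linear hyperplanes $H_{-2},\ldots,H_n$. There are $(16^q-1)/15$
hyperplanes, so $16^q=O(n)$. For $i\ne j$, we have $|H_i\cap H_j|=|H_i|/16$. Let
\[
\calS:=\{\mathsf x,\mathsf y\}\times\mathbb Z_3\times\mathbb F_{16}^q,\qquad
X_i:=\{\mathsf x\}\times\{i\bmod3\}\times H_i,\qquad
Y_i:=\{\mathsf y\}\times\{i\bmod3\}\times H_i .
\]
Each $X_i$ and $Y_i$ has mass $1/96$ under $u:=U(\calS)$. For $0\le k\le n$,
define
\[
\mu_k:=\frac{9U(X_{k-1})+U(X_{k-2})+6U(Y_{k-1})}{16},\qquad
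\nu_k:=\frac{U(X_{k-1})+U(Y_k)}2 .
\]
The actions are $0,\ldots,n$ and a reset action. The transition matrix $P_k$ of
action $k$ has row $\nu_k$ on $X_k$ and row $\mu_k$ elsewhere. Since
$\mu_k(X_k)=\nu_k(X_k)=0$, we have $P_k^2=\one\mu_k^\top$. Reset has transition
law $u$ and reward zero.

\textbf{An undiscounted trajectory.}
For $0\le k\le n+1$, let
\[
f_k:=2\,\one_{X_{k-1}}+\one_{X_{k-2}}
+\tfrac32\one_{Y_{k-1}}+\tfrac12\one_{Y_{k-2}} .
\]
The four sets are disjoint, so $\spn(f_k)=2$. The averages of $f_k$ over
$(X_i,Y_i)$ are $(2,\frac32)$ if $k=i+1$, $(1,\frac12)$ if $k=i+2$, and $(0,0)$
if $3$ divides $k-i$. In every other case, both are at most $2/16$. This gives
\[
\begin{array}{c|ccccc}
 &k<j&k=j&k=j+1&k=j+2&k>j+2\\ \hline
\mu_j^\top f_k&\le1/8&7/4&3/4&\le1/8&\le1/8\\
\nu_j^\top f_k&\le1/8&1&5/4&1/4&\le1/8
\end{array}
\]
In the case $k=j-1$, the only contribution to $\mu_j^\top f_k$ is $2/16$, from
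$X_{j-2}$.

Set $\ell_k:=\frac78-f_{k+1}+P_kf_{k+1}$ and $t_k:=P_kf_k-\ell_k$. On $X_k$, we
have $\ell_k=\frac18$ and $t_k=\frac78$. Off $X_k$, we have
$0\le f_{k+1}\le\frac32$, $\ell_k=\frac{13}8-f_{k+1}$, and
$t_k=f_{k+1}+\frac18$. Thus $\frac18\le\ell_k\le\frac{13}8$ and
$t_k\ge\frac18$. We claim that
\begin{equation}\label{eq:past}
P_jf_k-\ell_j\le t_k\qquad(j<k).
\end{equation}
For $j\le k-2$, the left side is at most $\frac14-\frac18$. For $j=k-1$, it equals
$f_k-\frac78$. The claim then holds because $f_k=0$ on $X_k$ and
$f_k\le f_{k+1}+1$ everywhere.

\textbf{Rewards.}
Let $h:=1-\gamma\le1/50$, so that $r=1-25h\ge\frac12$. Put
\[
\ell_k':=\ell_k-hP_kf_{k+1}=\tfrac78-f_{k+1}+\gamma P_kf_{k+1}
\ge\tfrac18-\tfrac54h\ge\tfrac1{10},
\]
and give action $k$ the reward vector $-r^{k+1}\ell_k'$. These rewards are
negative and reset has reward zero, so $V^\star=0$. Let $[k]$ be the policy that
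takes action $k$ at every state. Substitution into its Bellman equation shows
that
\begin{equation}\label{eq:value}
V^{[k]}=r^{k+1}\Bigl(f_{k+1}-\frac7{8h}\Bigr).
\end{equation}

\textbf{Part (iii).}
Let $V_0:=f_0$, and suppose that $V_k\equiv r^kf_k$ for some $k\le n$. Up to a
common shift and the factor $r^k$, the value of action $j$ at $V_k$ is
\[
v_j:=\gamma P_jf_k-r^{j+1-k}\ell_j' .
\]
The table gives $P_k(f_k-f_{k+1})\le1$. Hence
\[
v_k=t_k-hP_k(f_k-f_{k+1})+25h\,\ell_k'\ge t_k+\tfrac32h .
\]
For $j<k$, we have $r^{j+1-k}\ge1$, and \eqref{eq:past} gives
\[
v_j\le P_jf_k-\ell_j+hP_jf_{j+1}\le t_k+\tfrac54h .
\]
For $j>k$, we have $v_j<\frac18\le t_k$. Reset has value
$\gamma u^\top f_k\le\frac5{96}<t_k$. Thus $[k]$ is the unique greedy policy.

For $m\ge2$, the vector
$T_{[k]}^mV_k-V^{[k]}=\gamma^mP_k^m(V_k-V^{[k]})$ is constant. Since $p_1=0$, it
follows that $V_{k+1}\equiv V^{[k]}\equiv r^{k+1}f_{k+1}$. This completes the
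induction. By \eqref{eq:value},
\[
V^\star-V^{[k]}\ge\frac{r^{k+1}}h\Bigl(\frac78-2h\Bigr)\ge\frac{r^k}{3h}.
\]

\textbf{Part (ii).}
Both $\mu_k$ and $\nu_k$ dominate $u$ on $X_{k-1}$. Every transition law
therefore has overlap at least $1/96$ with $u$. As the rewards are nonpositive,
\[
\gamma u^\top V\le TV\le\gamma u^\top V+\tfrac{95}{96}\gamma\spn(V),
\]
and $95/96<0.99$.

\textbf{Part (i).}
Any two 2-element subsets of $\mathbb Z_3$ intersect. Hence, for any $j,j'$,
there are $i,i'$ with the same residue modulo $3$ such that
$\mu_j\ge U(X_i)/16$ and $\mu_{j'}\ge U(X_{i'})/16$. The overlap of $\mu_j$ and
$\mu_{j'}$ is thus at least $1/256$. States of type $\mathsf y$ use only the laws
$\mu_j$ and $u$, so any two rows of $P_{\pi'}$ at such states have overlap at
least $1/256$. Every row of $P_\pi$ gives mass at least $3/8$ to states of type
$\mathsf y$. Convexity of the total variation distance yields
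\[
\tau(P_\pi P_{\pi'})\le\frac38\cdot\frac{255}{256}+\frac58
=1-\frac3{2048}=:\theta .
\]
Finally, $\spn$ is a norm on $\operatorname{span}(\one)^\perp$. Since
$A_\pi\one=\gamma\one$, inserting factors $\proj$ into $A_{\pi_k}\cdots A_{\pi_1}x$
does not change its span. Moreover,
$A_{\pi_k}\cdots A_{\pi_1}=\gamma^kPP_{\pi_k}\cdots P_{\pi_2}\Pi^{\pi_1}$. The
projected product therefore has induced norm at most
$\gamma^k\theta^{\lfloor(k-1)/2\rfloor}$, and
$\bar\rho\le\gamma\sqrt\theta\le0.9993\gamma$.
\end{proof}

\section{Proof of the discount-free rate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $p$ has no gap and $c_{i-1}=p_i+c_i$, we have $p_i>0$ whenever $c_{i-1}>0$.
Thus $0<\eta\le p_1$, and $c_i\le(\eta^{-1}-1)p_i$ for $1\le i\le I$.

\textbf{Removing the discount.}
Fix a state $s_0$. Let $\Delta_\pi:=V^\star-\Pi^\pi Q^\star\ge0$, and define
\[
W_\pi e:=\gamma P_\pi e+(1-\gamma)e(s_0)\one,\qquad
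G_\pi e:=W_\pi e-\Delta_\pi,\qquad G:=\max_\pi G_\pi .
\]
Each $W_\pi$ is stochastic. The map $G$ is monotone and commutes with the
addition of constants. Since $\Delta_\pi=0$ for an optimal policy,
\begin{equation}\label{eq:range}
\min e\le Ge\le\max e .
\end{equation}
We have $G_\pi e\equiv T_\pi(V^\star+e)-V^\star$, with a shift that does not
depend on $\pi$. Therefore $\spn(G^Ke)\le\frac12\spn(e)$. Define
$e_0:=V_0-V^\star$ and $e_{k+1}:=\sum_jp_jG_{\pi_k}^je_k$, where the series
converges because $\bar m<\infty$. Then $e_k\equiv V_k-V^\star$ and
$G_{\pi_k}e_k=Ge_k$. Also, $\max e_k$ is nonincreasing.

Write $W_k:=W_{\pi_k}$ and $b_k:=Ge_k-e_k$. Then
$e_{k+1}=e_k+\sum_{i\ge0}c_iW_k^ib_k$, and
\begin{equation}\label{eq:res}
b_{k+1}\ge G_{\pi_k}e_{k+1}-e_{k+1}
=b_k+\sum_{i\ge0}c_i(W_k^{i+1}-W_k^i)b_k
=\sum_{j\ge1}p_jW_k^jb_k .
\end{equation}

Let $B:=\bar mK$ and $\alpha:=\eta p_1^N/4\le1/4$. We prove the following claim.
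If
\begin{equation}\label{eq:stage}
b_0\ge-\Phi\qquad\text{and}\qquad\spn(e_0)\le4B\Phi,
\end{equation}
then $\spn(e_k)\le5B\Phi$ for all $k$, and \eqref{eq:stage} holds at time $N$
with $(1-\alpha)\Phi$ in place of $\Phi$. By \eqref{eq:range}, condition
\eqref{eq:stage} holds initially with $\Phi=\spn(e_0)$. The theorem follows by
applying the claim at times $0,N,2N,\ldots$.

\textbf{Comparison with value iteration.}
Let $g_k:=b_k+\Phi$. By \eqref{eq:res} and induction,
\begin{equation}\label{eq:g}
g_{k+1}\ge\sum_{j\ge1}p_jW_k^jg_k\ge0,\qquad
e_{k+1}=Ge_k-(\bar m-1)\Phi+\sum_{i\ge1}c_iW_k^ig_k .
\end{equation}
Define the lead of OPI over value iteration by
\[
w_k:=e_k+k(\bar m-1)\Phi-G^ke_0 .
\]
Then $w_0=0$. Monotonicity of $G$ and \eqref{eq:g} give $w_k\ge0$. Using
$Ge_k=G_{\pi_k}e_k$ and $G^{k+1}e_0\ge G_{\pi_k}G^ke_0$, we also obtain
\begin{equation}\label{eq:w}
w_{k+1}\le W_kw_k+\sum_{i\ge1}c_iW_k^ig_k .
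\end{equation}

\textbf{Control of the span.}
Iterating $Ge_0\ge e_0-\Phi$ gives $\max G^ke_0\ge\max e_0-k\Phi$. Since
$w_k\ge0$,
\[
\min e_k\ge\min G^ke_0-k(\bar m-1)\Phi
\ge\max e_0-\spn(G^ke_0)-k\bar m\Phi .
\]
Now $\max e_k\le\max e_0$, and the argument can be started at any time $t$
because $b_t\ge-\Phi$. Hence
\[
\spn(e_{t+k})\le\spn(G^ke_t)+k\bar m\Phi\qquad(t,k\ge0).
\]
Taking $k=K$ shows that $\spn(e_t)\le3B\Phi$ at every positive multiple $t$ of
$K$. In particular, $\spn(e_N)\le4B(1-\alpha)\Phi$. Taking $k<K$ and using
\eqref{eq:range} shows that $\spn(e_t)\le5B\Phi$ at all times. It follows that
$g_t\le6B\Phi$.

\textbf{The lead is controlled by the residual.}
Let $a_k:=\eta^{-1}p_1^{-k}-1\ge0$. We show by induction that
\begin{equation}\label{eq:lead}
w_k\le a_kg_k+\frac{k\Phi}{4N}.
\end{equation}
This is clear for $k=0$. By the choice of $I$, the terms with $i>I$ in
\eqref{eq:w} sum to at most $\Phi/(4N)$. Thus \eqref{eq:lead} at time $k$ gives
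\[
w_{k+1}\le(a_k+c_1)W_kg_k+\sum_{i=2}^Ic_iW_k^ig_k+\frac{(k+1)\Phi}{4N}.
\]
Here $a_k+c_1=a_{k+1}p_1$, and $c_i\le a_{k+1}p_i$ for $2\le i\le I$. The first
inequality in \eqref{eq:g} now yields \eqref{eq:lead} at time $k+1$.

\textbf{Improvement of the residual.}
Let $v:=G^Ne_0$. The choice of $N$ gives $\spn(v)\le4B\Phi/(8B)=\Phi/2$. Since
$e_N\equiv v+w_N$ and $w_N\ge0$,
\[
b_N=G(v+w_N)-v-w_N\ge Gv-v-w_N\ge-\Phi/2-w_N .
\]
Together with \eqref{eq:lead}, this gives $g_N\ge\Phi/4-a_Ng_N$. Hence
$g_N\ge\Phi/(4(1+a_N))=\alpha\Phi$, that is, $b_N\ge-(1-\alpha)\Phi$. This proves
the claim.
\end{proof}

\section{Proof of the realization of templates}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Let $h:=6(D2^D+1)(1-\gamma)$ and $\sigma:=\varepsilon+3h$. The claimed bound is
$\delta/(2\sigma)$. Since $n_p(K,\gamma)\ge1$, we may assume that it is at least
one. Take a template of length $n$, where $n+1=\lfloor\delta/(2\sigma)\rfloor$.

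\textbf{Correction for the discount.}
Let $\sum_{i<D}a_iz^i$ be the inverse of $\sum_{i<D}c_iz^i$ modulo $z^D$. Then
$a_0=1$ and $a_i=-\sum_{l=1}^ic_la_{i-l}$, so $|a_i|\le2^i$. Define
\[
\xi_k:=\sum_{i<D}a_i(\gamma^i-1)P_k^i(f_{k+1}-f_k).
\]
By (T1), $\|f_k\|_\infty\le3$, and hence $\|\xi_k\|_\infty\le6D2^D(1-\gamma)$. On
the quotient by $\operatorname{span}(\one)$, the matrix $P_k^D$ acts as zero.
Therefore (T2) gives
$t_k-f_k+\xi_k\equiv\sum_{i<D}a_i(\gamma P_k)^i(f_{k+1}-f_k)$, and consequently
\begin{equation}\label{eq:disc}
f_{k+1}\equiv f_k+\sum_{i\ge0}c_i(\gamma P_k)^i(t_k+\xi_k-f_k).
\end{equation}

\textbf{The MDP.}
Every state has the following actions. For $0\le j\le n$, action $j$ has
transition matrix $P_j$ and reward vector
\[
R_j:=t_j+\xi_j-\gamma P_jf_j+j\sigma
=-\ell_j+\xi_j+(1-\gamma)P_jf_j+j\sigma
\le-\delta+h+n\sigma\le-\delta/2 .
\]
A reset action moves to $o$ with reward zero. For each state $y$, a jump action
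moves to $y$ with reward $-3$. Clearly $V^\star=0$.

\textbf{Value iteration is fast.}
Shift $V$ so that $V(o)=0$, and let $M:=\gamma\max V\in[0,\spn(V)]$. Then
\[
\max\{0,M-3\}\le TV\le\max\{0,M-\delta/2\}.
\]
In each of the cases $M\le3$ and $M\ge3$, the two bounds differ by at most
$(1-\delta/6)M$. Thus $\spn(TV)\le(1-\delta/6)\spn(V)$. Since $e^{-5/6}<1/2$, the
MDP belongs to $\calM(K)$ for every $K\ge5/\delta$.

\textbf{OPI follows the template.}
The value of action $j$ at $f_k$ is
\[
R_j+\gamma P_jf_k=(P_jf_k-\ell_j)+j\sigma
+\bigl[\xi_j+(1-\gamma)P_j(f_j-f_k)\bigr],
\]
and the bracket has norm at most $h$. We apply (T3). For $j=k$, the value is at
least $t_k+k\sigma-h>0$. For $j<k$, it is at most
$t_k+\varepsilon+(k-1)\sigma+h=t_k+k\sigma-2h$. For $j>k$, and for reset and the
jumps, it is at most zero. Hence action $k$ is the unique greedy action at $f_k$,
and $Tf_k\equiv t_k+\xi_k$.

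By \eqref{eq:disc}, the run from $V_0=f_0$ satisfies $V_k\equiv f_k$ for
$k\le n+1$. By (T1), $\spn(V_{n+1})\ge1>\frac14\spn(V_0)$. Therefore
$n_p(K,\gamma)\ge n+2>\delta/(2\sigma)$.
\end{proof}

\section{Layered templates}\label{app:layer}

The two remaining constructions have the following form. The state set consists
of $o$ and disjoint layers $\Lambda_k=\{z_k,y_{k,1},\ldots,y_{k,L}\}$ for
$0\le k\le n+1$. The vectors $f_k$ are nonnegative and vanish at $o$. On
$\Lambda_k$, only $f_k$, $f_{k+1}$, and $f_{k+2}$ may be nonzero, and
$f_{k+1}(z_k)=f_k(z_k)-1$. The matrix $P_k$ is deterministic and sends every
state into $\Lambda_k$. It fixes $z_k$, and every state reaches $z_k$ within
$D:=L+1$ steps.

A state $x$ is \emph{ordinary} at time $k$ if $P_k$ sends it to $z_k$, and
\emph{exceptional} otherwise. An ordinary state always has cost
\begin{equation}\label{eq:ord}
\ell_k(x):=f_k(z_k)-f_{k+1}(x)-\delta,
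\qquad\text{so that}\qquad t_k(x)=f_{k+1}(x)+\delta .
\end{equation}
Let $g_k:=t_k-f_k+1-\delta$. At an ordinary state, $g_k=f_{k+1}-f_k+1$. In
particular, $g_k(z_k)=0$, and $P_k^ig_k=0$ for $i\ge D$.

\begin{lemma}\label{lem:layer}
Such data form a $(D,\delta,\varepsilon)$-template if $1\le\spn(f_k)\le3$ and the
following hold:
\begin{enumerate}[(L1)]
\item $f_{k+1}=t_k-\delta+\sum_{i\ge1}c_iP_k^ig_k$ at the states exceptional at
time $k$;
\item $\ell_k\ge\delta$, $t_k\ge\delta$, and $g_k\ge0$;
\item $\sum_{i\ge1}p_iP_{k-1}^ig_{k-1}\le g_k+\varepsilon$ at the states
exceptional at time $k-1$;
\item $P_{k-2}f_k-\ell_{k-2}\le t_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
At ordinary states, the sums in (L1) and (L3) vanish. Hence both conditions hold
at all states, by \eqref{eq:ord} and (L2). Condition (L1) then reads
$f_{k+1}=f_k-1+\sum_{i\ge0}c_iP_k^ig_k$, which implies (T2).

We have $P_jf_k=0$ unless $k-2\le j\le k$. In view of (L2) and (L4), it remains
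to check (T3) for $j=k-1$. Using (L1) twice and $c_{i-1}-c_i=p_i$, we obtain
\[
P_jf_k-\ell_j=t_j+P_j(f_{j+1}-f_j)
=t_j-1+\sum_{i\ge1}c_{i-1}P_j^ig_j
=f_k-1+\delta+\sum_{i\ge1}p_iP_j^ig_j .
\]
By (L3), this is at most $f_k-1+\delta+g_k+\varepsilon=t_k+\varepsilon$.
\end{proof}

\section{Proof of the lower bound for gaps and infinite mean}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For weights $\beta_1,\ldots,\beta_L\ge0$, define
\[
B_i:=\sum_{l=i}^Lc_{l-i}\beta_l,\qquad
\delta:=\frac14\sum_{i=1}^Lc_i\beta_i,\qquad
\varepsilon:=\sum_{i=1}^Lp_i\beta_i .
\]
Assume that $\delta>0$ and that every $B_i\le1/4$. Then $\beta_i\le1/4$. Also
$4\delta+\varepsilon=B_1$, so $\delta\le1/16$. We construct an
$(L+1,\delta,\varepsilon)$-template of any length, in the form of
Appendix~\ref{app:layer}, with the values
\[
\begin{array}{c|ccc}
 &f_k&f_{k+1}&f_{k+2}\\ \hline
z_k&2&1&1/2\\
y_{k,i}&2-2\delta&1-2\delta+B_i&1/2
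\end{array}
\]
Thus $\spn(f_k)=2$. The exceptional transitions at time $k$ are
\[
z_{k+1}\to y_{k,1}\ \text{ with cost }\delta,\qquad
y_{k,i}\to y_{k,i+1}\ \text{ with cost }1-\delta-\beta_i\quad(i<L).
\]

\textbf{(L1).} For every $i$, including the ordinary case $i=L$, we have
$t_k(y_{k,i})=1-\delta+\beta_i$ and $g_k(y_{k,i})=\beta_i$. The right side of
(L1) at $y_{k,i}$ is therefore $1-2\delta+B_i$. At $z_{k+1}$, we have
$t_k=2-3\delta$, and the right side is $2-4\delta+\sum_ic_i\beta_i=2$.

\textbf{(L2).} Ordinary costs are at least $\delta$ because
$f_{k+1}\le2-2\delta$ off $z_{k+1}$. No value drops by more than one in a step,
so $g_k\ge0$ at ordinary states. The remaining inequalities follow from
\eqref{eq:ord} and the values just computed.

\textbf{(L3).} At $z_k$, the sum equals $\varepsilon$. At $y_{k-1,i}$, it is at
most $\max_l\beta_l\le1/4$, whereas
$g_k(y_{k-1,i})=\frac12+2\delta-B_i\ge1/4$.

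\textbf{(L4).} We have $P_{k-2}f_k=1/2$. On $\Lambda_{k-1}$, \eqref{eq:ord} gives
$t_k=\frac12+\delta$. Off $\Lambda_{k-1}$, we have $f_{k-1}\le5/4$, so both the
ordinary and the exceptional costs satisfy
$\ell_{k-2}\ge\frac34-\delta\ge\frac12$. In either case, (L4) holds.

\textbf{Choice of the weights.}
If $p$ has a gap at $L$, take $\beta_L=1/4$ and all other weights zero. Then
$B_i\le1/4$, $\delta=c_L/16>0$, and $\varepsilon=0$. Lemma~\ref{lem:lift} gives
the first claim.

If $\bar m=\infty$, take every weight equal to
$\beta:=(4\sum_{i=0}^{L-1}c_i)^{-1}$. Then $B_i\le B_1=1/4$ and
$\varepsilon\le\beta$, and $\beta\to0$ as $L\to\infty$. For large $L$, we have
$\delta=(1/4-\varepsilon)/4\ge1/32$. Letting $\gamma\to1$ in
Lemma~\ref{lem:lift} gives $n_p(160)\ge1/(64\beta)$. The second claim follows as
$L\to\infty$.
\end{proof}

\section{Proof of the exponential lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
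Let $J:=\lfloor K/40\rfloor$ and $\delta:=1/(8J)$, so that $K\ge5/\delta$. If
$p_1^J>1/4$, the claimed bound is below one. We therefore assume $p_1^J\le1/4$,
and set $\varepsilon:=(\frac54-2\delta)p_1^J\le5/16$. Let
$\langle k\rangle\in\{0,\ldots,J-1\}$ be the remainder of $k$ modulo $J$, and
define
\[
s_k:=\tfrac54-2\delta\langle k\rangle\in[1+2\delta,\tfrac54],\qquad
\beta_k:=(\tfrac54-2\delta)\,p_1^{\langle k\rangle}.
\]
We use the form of Appendix~\ref{app:layer} with $L=1$, $y_k:=y_{k,1}$, and
\[
\begin{array}{c|ccc}
 &f_k&f_{k+1}&f_{k+2}\\ \hline
z_k&s_k&s_k-1&0\\
y_k&s_k+1-2\delta-\beta_k&s_k-2\delta&1/4
\end{array}
\]
Then $f_k(y_k)\ge3/4$ and $1\le\spn(f_k)\le9/4$. At time $k$, there is one
exceptional state $x_k$, which moves to $y_k$:
\[
\begin{array}{lll}
x_k:=y_{k+1},&\ell_k(x_k):=\delta,&\text{if }\langle k\rangle<J-1,\\[2pt]
x_k:=z_{k+1},&\ell_k(x_k):=\frac34-\delta-\varepsilon\ge\frac5{16},
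&\text{if }\langle k\rangle=J-1.
\end{array}
\]

\textbf{(L1).} The state $y_k$ is ordinary, so $g_k(y_k)=\beta_k$. Since
$c_1=1-p_1$, the right side of (L1) at $x_k$ is
\[
s_k+1-3\delta-p_1\beta_k-\ell_k(x_k).
\]
In the first case, this equals $s_{k+1}+1-2\delta-\beta_{k+1}$, which is
$f_{k+1}(y_{k+1})$. In the second case, $s_k=1+2\delta$ and
$p_1\beta_k=\varepsilon$, so it equals $5/4$, which is $f_{k+1}(z_{k+1})$.

\textbf{(L2).} The ordinary state of $\Lambda_{k+1}$ has $f_{k+1}=s_k-2\delta$ in
both cases. Indeed, in the second case $f_{k+1}(y_{k+1})=1=s_k-2\delta$. Hence
$f_{k+1}\le s_k-2\delta$ at all ordinary states, and their costs are at least
$\delta$. No value drops by more than one in a step, so $g_k\ge0$ at these
states. At $x_k$, we have $\delta\le\ell_k\le\frac34-\delta$. Thus
$t_k(x_k)\ge\delta$, and $g_k(x_k)\ge0$ because $f_k(x_k)=0$.

\textbf{(L3).} The sum at $x_{k-1}$ is $p_1\beta_{k-1}$. If $x_{k-1}=y_k$, this
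equals $\beta_k=g_k(y_k)$. If $x_{k-1}=z_k$, it equals $\varepsilon$.

\textbf{(L4).} The vector $P_{k-2}f_k$ equals $1/4$ at $x_{k-2}$ and zero
elsewhere. If $x_{k-2}=y_{k-1}$, then $t_k(x_{k-2})=\frac14+\delta$. Otherwise,
$\ell_{k-2}(x_{k-2})>1/4$.

Thus $(2,\delta,\varepsilon)$-templates of every length exist. Since
$\delta\ge5/K$, Lemma~\ref{lem:lift} gives
\[
n_p(K,\gamma)\ge\frac{5/K}{\frac52p_1^J+324(1-\gamma)}
\ge\frac1{65K(p_1^J+1-\gamma)} .\qedhere
\]
\end{proof}

\section{Proof of the classification}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
If $p$ has finite mean and no gap, Theorem~\ref{thm:upper} gives
\begin{equation}\label{eq:count}
n_p(K)\le N\bigl\lceil4\eta^{-1}p_1^{-N}\ln(20\bar mK)\bigr\rceil<\infty .
\end{equation}
Otherwise, Theorem~\ref{thm:gap} gives $n_p(K)=\infty$ for some $K$. This
proves~(i).

Value iteration never increases the span error and halves it every $K$ steps, so
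$n_p(K)\le2K$ if $p_1=1$. If $p_1<1$, letting $\gamma\to1$ in
Theorem~\ref{thm:exp} gives $n_p(K)\ge p_1^{-\lfloor K/40\rfloor}/(65K)$ for
$K\ge40$, where the bound is infinite if $p_1=0$. This proves~(ii).

Finally, let $\eta_0>0$ be the infimum in~(iii). Then $p$ has no gap, and
$c_i\le(1-\eta_0)^i$, so the mean is finite. In \eqref{eq:count}, we have
$\eta\ge\eta_0$ and $N=O(K\log K)$. This proves~(iii).
\end{proof}

\end{document}
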